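# BOTTLENECK RETENTION IN MONTE-CARLO GRAPH SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A planner that searches before every move must decide what to keep for its next search. Keeping a complete policy takes storage proportional to the number of states. Keeping nothing allows successive searches to contradict each other, and the standard guarantee then needs $H^2$ times more samples, where $H$ is the effective horizon. We show that a small part of the search graph suffices to prevent this loss. Consider a finite discounted MDP or two-player zero-sum stochastic game with $X$ state–action combinations and rewards in $[0,1]$. For $\varepsilon\le1$, our planner has an $\varepsilon$-optimal expected return against every opponent. It searches only from the current state, uses $\widetilde O(XH^3/\varepsilon^2+XH^4)$ simulator calls per move, and keeps the statistics of only $\widetilde O(H^2)$ state–action combinations between moves. For $\varepsilon\le H^{-1/2}$, this is the minimax order $XH^3/\varepsilon^2$ of planning with unlimited memory, up to logarithms. The planner distributes one exploration budget over the graph and retains the places where that budget concentrates. The result bounds samples and storage between moves. We do not give a polynomial-time implementation.

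## 1 INTRODUCTION

Monte-Carlo graph search pools the samples of all paths that reach a state (Childs et al., 2008; Leurent & Maillard, 2020; Tran et al., 2026). Anonymous (2027) adds an exploration bonus motivated by effective resistance and proves that the root value of one search converges at rate $O(n^{-1/2})$. The experiments in that paper measure a different quantity: the return of an agent that runs a complete search at every step.

The passage from one search to many is costly. Suppose two continuations have almost equal values and switching between them has a small price. Either is a good plan. Independent searches may nevertheless prefer them alternately and pay the price on every move, and an opponent can steer play toward such choices.

There are two standard remedies. The first computes a complete policy and stores it. For MDPs and turn-based games this takes $\widetilde O(XH^3/\varepsilon^2)$ samples (Sidford et al., 2018; 2020) and a stored action for every state. The second estimates action values to accuracy $\varepsilon/H$ at every move, so that the errors may safely add (Singh & Yee, 1994; Kearns et al., 2002). With optimal value estimation (Azar et al., 2013; Zhang et al., 2020), this takes $\widetilde O(XH^5/\varepsilon^2)$ samples per move. We know of no better published tabular guarantee for a planner that stores much less than a policy. This leads to our question: *can a planner discard almost all of its search graph after each move and still play at the minimax sample cost?*

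We answer yes for $\varepsilon\le H^{-1/2}$, up to logarithmic factors. Each search chooses its bonuses jointly, under a budget built from their Euclidean norm. The search keeps the samples behind a few unusually large bonuses, which we call *bottlenecks*, and discards the rest.

1. **Handover between searches.** With high probability, the next search can match the previous search's value at whichever state comes next, although almost all samples have been replaced (Theorem 2).
2. **Minimax cost with little retained information.** For finite discounted zero-sum games and $\varepsilon\le1$, retaining $\widetilde O(H^2)$ state–action combinations gives $\varepsilon$-optimal play with $\widetilde O(XH^3/\varepsilon^2+XH^4)$ calls per move (Theorem 1). Corollary 1 gives the parameter range in which a matching lower bound holds.
3. **A tradeoff.** For $1\le m\le H^2$, retaining $\widetilde O(m)$ combinations suffices with $\widetilde O(XH^5/(m\varepsilon^2)+XH^4)$ calls per move.

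The planner uses Bellman backups and may resample any state it has discovered. Each search solves a nonconvex optimization problem. We make no claim about running time and report no experiments.

## 2 REPEATED SEARCH IN STOCHASTIC GAMES

Fix a finite state set and a discount $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. At state $s$, the planner and the opponent simultaneously choose actions $a$ and $o$ from finite sets. We call $x=(s,a,o)$ a *query*, and write $X$ for the number of queries. A query produces a reward $R\in[0,1]$ and a successor $S'$ with unknown joint law $P_x$. The planner maximizes the discounted return and the opponent minimizes it. MDPs and turn-based games are special cases, with $X\le SK$ for $S$ states and $K$ actions.

For a vector $Q$ indexed by queries, let $V_Q(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. A *row* $\nu_x$ is a probability law for $(R,S')$, and a *model* $\nu$ has one row per query. Write
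$$\nu_x[W]=\mathbb E_{\nu_x}\big[R+\gamma W(S')\big].$$
For every offset vector $e$, the equations
$$Q_x=\nu_x[V_Q]+e_x\qquad\text{for all }x \tag{1}$$
have a unique solution. For $\nu=P$ and $e=0$, it is $Q^*$, and $V^*=V_{Q^*}$.

A *table* is the empirical model of $N$ fresh samples per query. For use in (1), one of its rows can be stored as a mean reward and at most $\min\{M,N\}$ successor counts, where $M$ bounds the number of possible successors.

The planner is called before each move and has *local access*. It may run the simulator at the current state, at states returned during the call, and at states named in its retained rows. We restrict what passes between calls, not the working memory within a call. The opponent may observe the entire past, including the planner's samples, but not its current action draw. The planner is *$\varepsilon$-optimal* if its expected return is at least $V^*(s_0)-\varepsilon$ for every initial state $s_0$ and every opponent.

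## 3 A SHARED EXPLORATION BUDGET

Let $\ell=\lceil C_0\log(2XH/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. Query $x$ has a bonus scale $\tau_x$. It receives a small common multiple of $\tau_x$, plus an *excess* bonus $u_x\tau_x$. On a set $\mathcal I$ of queries, the excess costs
$$c_{\mathcal I}(u)=\sum_{j=0}^{\ell}\Big(\sum_{x\in\mathcal I}(u_x-j)_+^2\Big)^{1/2}. \tag{2}$$
For nonnegative $u$, the first term is the Euclidean norm. The other terms charge again for large coordinates, so removing those coordinates gives a definite refund.

**Proposition 1 (Bottleneck refund).** *For $u\ge0$, let $n_j=|\{x\in\mathcal I:u_x>j\}|$. Some $j\in\{1,\dots,\ell\}$ satisfies $n_j\le2n_{j+1}$. For the least such $j$, define the bottleneck set $\mathcal J=\{x\in\mathcal I:u_x>j\}$. Then*
$$u_x\le\ell\quad(x\in\mathcal I\setminus\mathcal J),\qquad c_{\mathcal I\setminus\mathcal J}(u)\le c_{\mathcal I}(u)-\sqrt{|\mathcal J|/2}. \tag{3}$$

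*Proof.* If no such $j$ existed, then $n_\ell\ge1$ and $n_1>2^{\ell-1}\ge X$, which is impossible. The $j$-th term of (2) is at least $\sqrt{n_{j+1}}\ge\sqrt{n_j/2}$. Removing $\mathcal J$ makes that term zero and increases no other term. □

**Remark 1 (Electrical reading).** This interpretation is not used in the proofs. Let $f_x$ be the discounted flow through $x$ under optimal play, summed over all paths from the current state. To first order, the excess adds $\sum_xf_x\tau_xu_x$ to the root value. Over a Euclidean ball of radius $B$, the maximum is $B(\sum_xf_x^2\tau_x^2)^{1/2}$. The sum is the energy of $f$ with resistances $\tau_x^2$ (Doyle & Snell, 1984), and the maximizer has $u_x\propto f_x\tau_x$. Flow divided among many parallel routes thus receives little excess on each route. Bottlenecks occur where a large flow crosses a noisy transition.

## 4 ALGORITHM

Fix $\varepsilon\in(0,1]$ and a tradeoff parameter $\kappa\in[1,H]$. Set
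$$D=\lceil H\ell\rceil,\qquad U=\ell+2,\qquad \lambda=\frac{\varepsilon}{H^2\ell^2},\qquad N=\Big\lceil\ell^9\Big(\frac{\kappa^2H^3}{\varepsilon^2}+H^4\Big)\Big\rceil. \tag{4}$$
Between moves the planner stores a counter $t$, a budget $B_t$, and one row for each query in a set $\mathcal K_t$. Initially $t=0$, $B_0=0$ and $\mathcal K_0=\emptyset$. At state $s_t$, it proceeds as follows.

**Scales.** Draw a pilot table and solve it with zero offsets, obtaining values $\widehat V$. With variances taken under the pilot rows, put
$$\tau_x^t=\lambda\big(H+\widehat{\operatorname{Var}}_x(R+\gamma\widehat V(S'))\big).$$

**Search.** Draw an independent main table. Form the model $\nu^t$ from the retained rows on $\mathcal K_t$ and the new rows elsewhere. A vector $u\in[0,U]^X$ is *admissible* if $u_x=U$ on $\mathcal K_t$ and $c_{\mathcal K_t^c}(u)\le B_t$. Each admissible vector determines a solution of
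$$Q_x=\nu_x^t[V_Q]+(t/D+u_x)\tau_x^t. \tag{5}$$
Choose an admissible $u^t$ maximizing $V_Q(s_t)$, with fixed measurable tie-breaking. A maximizer exists by compactness. Denote its solution by $Q_t$, and put $V_t=V_{Q_t}$.

**Move and retention.** Draw an action from a maximin strategy of $Q_t(s_t,\cdot,\cdot)$. Let $\mathcal J_t$ be the bottleneck set of $u^t$ on $\mathcal K_t^c$, and update
$$\mathcal K_{t+1}=\mathcal K_t\cup\mathcal J_t,\qquad B_{t+1}=B_t+\frac1\kappa-\frac12\sqrt{|\mathcal J_t|}. \tag{6}$$
Keep the rows of $\nu^t$ on $\mathcal K_{t+1}$ and discard all other samples. After $D$ moves, clear the memory and restart.

**Local access.** Both tables can be generated on demand. Begin at $s_t$, and sample the queries of a state when it first appears as a successor in a pilot, main or retained row of a discovered state. The discovered set is closed under these rows, so the objective and the action depend only on that set. We take $u_x^t=0$ on undiscovered queries outside $\mathcal K_t$.

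## 5 GUARANTEES

### 5.1 RETURN, SAMPLES AND RETAINED ROWS

**Theorem 1 (Planning with bottleneck retention).** *For every game of section 2, every $\varepsilon\in(0,1]$ and every $\kappa\in[1,H]$, the planner is $\varepsilon$-optimal. Each move uses at most*
$$2XN=O\Big(\ell^9X\Big(\frac{\kappa^2H^3}{\varepsilon^2}+H^4\Big)\Big)$$
*simulator calls with local access. Between moves, it stores two numbers and at most $16H^2\ell^2/\kappa^2$ rows.*

The number of retained rows depends on the graph size only through $\ell$. Taking $\kappa=H/\sqrt m$ gives the tradeoff stated in the introduction.

The theorem also covers undiscounted state–depth graphs of depth $H\ge2$ with rewards in $[0,1]$. Add an absorbing state, take $\gamma=1-1/H$, and multiply rewards at depth $h$ by $\gamma^{H-h}$. Every return is multiplied by $\gamma^H\ge1/4$, so accuracy $\varepsilon/4$ suffices.

### 5.2 HANDOVER BETWEEN SEARCHES

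Let $Y^*=R+\gamma V^*(S')$ and $w_x=H+\operatorname{Var}_{P_x}(Y^*)$.

**Theorem 2 (Handover).** *In the setting of Theorem 1, with probability at least $1-3e^{-\ell/2}$, the following hold for all $t<D$.*

*(i) $\|Q_t-Q^*\|_\infty\le315\varepsilon/\ell$, and $|Q_t(x)-P_x[V_t]|\le5\ell\lambda w_x$ for every $x$.*

*(ii) If $t+1<D$, then for every state $s$, some admissible vector at call $t+1$ gives a value of at least $V_t(s)$ at $s$.*

By part (ii), changing plans never lowers the value being pursued. Estimation error is therefore paid once per episode.

The proof studies the least excess needed to support a given value on a given table. This cost has fluctuations of order at most $1/\kappa$, however many rows are resampled. A small budget increase therefore pays for replacing the table.

Two difficulties remain. First, a growing budget could accumulate on a few queries and make the plan unrealistic. Retaining those rows prevents this. Second, choosing $r$ rows after seeing the data creates a selection effect of order $\sqrt r$. The refund in (3) pays for this effect, and what is left over bounds the total number of retained rows.

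### 5.3 OPTIMALITY OF THE SAMPLE COST

**Proposition 2 (Lower bound with unlimited memory).** *Let $K\ge2$, $4\le S\le2^H$ and $\varepsilon\le H/256$. Suppose a planner uses at most $n$ simulator calls per move and is $\varepsilon$-optimal on all MDPs with at most $S$ states and $K$ actions. Then $n\ge2^{-22}SKH^3/\varepsilon^2$, even if it has unlimited memory and may query every state.*

This adapts the construction of Azar et al. (2013) to the first decision. Combining it with Theorem 1 at $\kappa=1$ gives the following.

**Corollary 1.** *Let $K\ge2$, $4\le S\le2^H$ and $\varepsilon\le\min\{H^{-1/2},H/256\}$. For MDPs and for turn-based games, the minimax number of calls per move is $\widetilde\Theta(SKH^3/\varepsilon^2)$. This holds both with unlimited memory and unrestricted simulator access, and with local access and $\widetilde O(H^2)$ retained rows.*

## 6 RELATED WORK AND SCOPE

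**Graph search and resistance.** Tran et al. (2026) and Anonymous (2027) analyze sample sharing within one search. The latter's use of resistance to guide exploration, and its evaluation by repeated search, prompted the present question. Our theorem concerns a different planner and gives no guarantee for their historical backups.

**Online planning.** Kearns et al. (2002) and Kearns et al. (2000) analyze the policies induced by repeated calls to a sampling planner. Their costs are independent of the number of states and exponential in the horizon. For finite discounted MDPs, the optimal cost of learning a complete policy is well understood (Azar et al., 2013; Sidford et al., 2018; Agarwal et al., 2020; Zurek & Chen, 2026). Chen et al. (2026) attain it with $\widetilde O(X)$ total memory. Their bound includes working memory. Ours covers only storage between moves, but is polylogarithmic in $X$.

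**Consistency of repeated computations.** Safe re-solving in imperfect-information games passes values from one solve to the next (Burch et al., 2014). Our handover serves the same purpose when the game is unknown and is resampled. Replicable reinforcement learning instead makes independent runs output the same policy by sharing randomness (Eaton et al., 2023; Karbasi et al., 2023). We require only that a later run can match an earlier value.

**Proof ingredients.** Joint optimism over Euclidean confidence regions appears in Combes et al. (2015) and Zanette et al. (2020). Lemma 2 is a form of the total-variance argument of Azar et al. (2013), and Chen et al. (2026) use a related explicit variance correction. Lemma 5 combines dyadic chaining with a variant of the leave-one-out argument of Agarwal et al. (2020). Studying the distance from random data to a feasible set follows Talagrand (1995), and we bound its fluctuations by the entropy method (Boucheron et al., 2013). Our additions are the retention rule, its refund, and the handover argument.

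## 7 CONCLUSION

For $\varepsilon\le H^{-1/2}$, repeated graph search can play $\varepsilon$-optimally with $\widetilde O(XH^3/\varepsilon^2)$ samples per move while retaining only $\widetilde O(H^2)$ rows. This holds against arbitrary opponents and with searches that start at the current state. The shared exploration budget identifies which rows to keep: those on which its bonuses concentrate.

---

# Appendix

Section A fixes conventions. Section B gives deterministic bounds, and section C controls the empirical backups. Sections D and E prove Theorems 2 and 1. Section F proves the lower bound, and section G lists limitations.

## A NOTATION AND CONVENTIONS

Constants in $O(\cdot)$ are absolute. By the choice of $C_0$, the integer $\ell$ exceeds every absolute constant needed below. Also, $e^{\ell/2}$ exceeds each fixed polynomial in $X,H,\ell,1/\varepsilon$ that occurs in a union bound. From (4) and the arithmetic–geometric mean inequality,
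$$N\lambda^2H\ge\kappa^2\ell^5,\qquad N\lambda\ge\kappa\ell^7H^{3/2},\qquad N\ge\ell^9H^4,\qquad D\le2H\ell. \tag{7}$$

For the analysis, all $2D$ tables are drawn in full and independently. Neither player sees a table before its call.

Since $Y^*\in[0,H]$, we have $H\le w_x\le H^2$. Likewise $\lambda H\le\tau_x^t\le\lambda H^2$ on every outcome. The offsets in (5) therefore lie in $[0,1]$, and $0\le Q_t\le2H$ always.

A row $\nu_x$ is *regular* if
$$|\nu_x[V^*]-Q_x^*|\le\lambda w_x/8,\qquad H+\operatorname{Var}_{\nu_x}(Y^*)\ge w_x/2.$$
True rows are regular. A model is regular if all its rows are. A scale vector $\tau\ge\lambda H$ is *accurate* if
$$\Big|\frac{\tau_x}{\lambda w_x}-1\Big|\le\frac1{H\ell^3}\qquad\text{for every }x.$$
In particular, an accurate scale satisfies $\lambda w_x/2\le\tau_x\le2\lambda w_x$.

## B DETERMINISTIC BOUNDS

### B.1 BUDGET ACCOUNTING

By (3), $\sqrt{|\mathcal J_t|/2}\le B_t$. Induction in (6) gives $0\le B_t\le t/\kappa$. Summing (6) gives $\sum_{t<D}\sqrt{|\mathcal J_t|}\le2D/\kappa$. Consequently, on every outcome,
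$$|\mathcal K_t|\le4D^2/\kappa^2,\qquad |\mathcal J_t|\le2D^2. \tag{8}$$
Every admissible vector satisfies $\|u\|_2\le2DU+D\le3DU$.

### B.2 COMPARISON AND SENSITIVITY

**Lemma 1 (Comparison).** *Suppose $Q_x\le\nu_x[V_Q]+e_x$ and $Q'_x\ge\nu_x[V_{Q'}]+e_x+\mu$ for all $x$, where $\mu\ge0$. Then $Q'\ge Q+\mu$.*

*Proof.* The right side of (1) is a monotone $\gamma$-contraction. Iterating it shows that $Q$ lies below its fixed point and $Q'$ lies above. Hence $V_{Q'}\ge V_Q$. Substituting this into the hypotheses gives the margin $\mu$. □

For $0\le\alpha\le1/(28H)$, define
$$\phi_\alpha^\pm(q)=q\pm7\alpha(9H^2-q^2).$$
Both maps are nondecreasing on $[-2H,2H]$. The map $\phi_\alpha^+$ is concave and $\phi_\alpha^-$ is convex.

**Lemma 2 (Variance-weighted perturbations).** *Let $\nu$ be regular, and let $Q$ solve (1) with $\|Q-Q^*\|_\infty\le1$ and $\|e\|_\infty\le1$. Then*
$$\nu_x[\phi_\alpha^+(V_Q)]+e_x+\alpha w_x\le\phi_\alpha^+(Q_x),\qquad
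\nu_x[\phi_\alpha^-(V_Q)]+e_x-\alpha w_x\ge\phi_\alpha^-(Q_x). \tag{9}$$
*If $Q'$ solves (1) with offsets $e'$ satisfying $|e'_x-e_x|\le\alpha w_x$ for all $x$, then $\|Q'-Q\|_\infty\le63\alpha H^2$.*

*Proof.* Take moments under $\nu_x$. Write $V=V_Q(S')$ and $\sigma^2=\operatorname{Var}(\gamma V)$. The difference $Y^*-\gamma V$ lies in $[-1,2]$, so $\operatorname{Var}(Y^*)\le2\sigma^2+9/2$. Regularity and $H\ge2$ give
$$w_x\le7(\sigma^2+H).$$
We also have $|Q_x-\gamma\mathbb EV|\le2$, and both terms have absolute value at most $2H$. Thus
$$\gamma\mathbb EV^2\ge\sigma^2+(\gamma\mathbb EV)^2\ge\sigma^2+Q_x^2-8H.$$
Since $9\gamma H^2=9H^2-9H$, it follows that
$$\gamma\mathbb E(9H^2-V^2)\le9H^2-Q_x^2-(\sigma^2+H)\le9H^2-Q_x^2-w_x/7.$$
Multiply by $\pm7\alpha$ and add (1) to obtain (9).

Jensen's inequality, applied to the opponent's optimal strategy for $Q$, gives $V_{\phi_\alpha^+(Q)}\le\phi_\alpha^+(V_Q)$. Applied to the planner's optimal strategy, it gives $V_{\phi_\alpha^-(Q)}\ge\phi_\alpha^-(V_Q)$. Lemma 1 and (9) now yield $\phi_\alpha^-(Q)\le Q'\le\phi_\alpha^+(Q)$. □

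**Lemma 3 (Dependence on the bonuses).** *Let $\nu$ be regular and $\tau$ accurate. Write $Q^b$ for the solution with offsets $b_x\tau_x$. If $\|b\|_\infty,\|b'\|_\infty\le2\ell$, then*
$$\|Q^b-Q^*\|_\infty\le315\ell\lambda H^2=315\varepsilon/\ell,\qquad
\|Q^b-Q^{b'}\|_\infty\le126\lambda H^2\|b-b'\|_\infty.$$

*Proof.* The vector $Q^*$ solves (1) with offsets $Q_x^*-\nu_x[V^*]$, which have absolute value at most $\lambda w_x/8$. Lemma 2 at $Q^*$, with $\alpha=5\ell\lambda$, gives the first bound. That bound is at most one. We may therefore apply Lemma 2 at $Q^b$, with $\alpha=2\lambda\|b-b'\|_\infty$, to obtain the second. □

## C ACCURACY OF THE EMPIRICAL BACKUPS

**Lemma 4 (Rows and scales).** *With probability at least $1-e^{-\ell/2}$, all rows of the $2D$ tables are regular and all $D$ scale vectors are accurate.*

*Proof.* Put $\alpha_0=3\sqrt{\ell/(NH)}$. Apply Bernstein's inequality to $Y^*$ and to $(Y^*-Q_x^*)^2$. Their ranges have lengths at most $H$ and $H^2$, and their variances are at most $w_x$ and $H^2w_x$. Except with probability $4e^{-\ell}$, their empirical means have errors at most
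$$\sqrt{2w_x\ell/N}+H\ell/N\le\alpha_0w_x\qquad\text{and}\qquad H\alpha_0w_x,$$
respectively. The empirical variance of $Y^*$ then has error at most $2H\alpha_0w_x$. By (7), $\alpha_0\le3\lambda/\ell^2$ and $H\alpha_0\le3\ell^{-4}H^{-3/2}$. A union bound makes every row regular.

On this event, Lemma 2 at $Q^*$ shows that each pilot value satisfies
$$\|\widehat V-V^*\|_\infty\le63\alpha_0H^2\le189\ell^{-4}H^{-1/2}.$$
Replacing $V^*$ by $\widehat V$ changes an empirical standard deviation by at most this amount. The map $z\mapsto\sqrt{H+z^2}$ is 1-Lipschitz, and $w_x\ge H$. Hence
$$\sqrt{\tau_x^t/\lambda}=\sqrt{w_x}\,\big(1+O(H^{-1}\ell^{-4})\big),$$
which implies accuracy. □

The excess is chosen after the table is seen, and retained rows were selected by earlier searches. The next lemma is uniform over both choices.

**Lemma 5 (Uniform backup accuracy).** *Outside a further event of probability at most $e^{-\ell/2}$, the following holds for every $t<D$, every admissible $u$, and every query $x$. If $Q$ solves (5), then*
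$$|\nu_x^t[V_Q]-P_x[V_Q]|\le\tau_x^t/2. \tag{10}$$

*Proof.* **Step 1: Remove the dependence on one row.** By (8), $\nu^t$ is the $t$-th main table with at most $4D^2$ rows taken from earlier main tables. There are at most $(XD+1)^{4D^2}\le e^{D^2\ell}$ such replacement patterns. Fix $t$, a pattern, and a query $x$, and call the resulting model $\nu$. Condition on $\tau=\tau^t$ and on all rows of $\nu$ other than $\nu_x$. Assume that the scale is accurate and those rows are regular.

Put $\rho=4DU$ and $\mathcal U=\{u:\|u\|_\infty\le U+1,\ \|u\|_2\le\rho\}$. For $u\in\mathcal U$, let $W^u$ be the value function obtained from (5) with row $x$ replaced by $P_x$. This family does not depend on the samples in $\nu_x$. Write $\Gamma(W)=\nu_x[W]-P_x[W]$.

**Step 2: Bound $\Gamma$ on this family.** Let $u^{(k)}$ round every coordinate of $u$ toward zero to a multiple of $2^{-k}$. Use $0\le k\le k_*=\lceil\log_2(2^{11}H)\rceil$, and note that $k_*\le\ell$. The vector $u^{(k)}$ belongs to $\mathcal U$, determines all coarser roundings, and has at most $\rho^24^k$ nonzero coordinates. It therefore has at most
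$$\big(1+2X(U+1)2^k\big)^{\rho^24^k}\le e^{\rho^24^k\ell}$$
possible values.

Set $W_{-1}=V^*$ and $W_k=W^{u^{(k)}}$. Lemma 3 gives
$$\|W_0-W_{-1}\|_\infty\le315\ell\lambda H^2,\qquad \|W_k-W_{k-1}\|_\infty\le126\lambda H^22^{-k}\quad(k\ge1).$$
Apply Hoeffding's inequality and a union bound over the roundings. Except with probability $2(k_*+1)e^{-\rho^2\ell}$, all increments satisfy
$$|\Gamma(W_k)-\Gamma(W_{k-1})|\le2\rho\,2^k\sqrt{\ell/N}\;\|W_k-W_{k-1}\|_\infty.$$
Since $\rho=O(H\ell^2)$ and $N\ge\ell^9H^4$, their sum is
$$O\big(\ell\lambda H^2\rho\sqrt{\ell/N}\big)=O(\lambda H/\ell)\le\lambda H/8.$$
The last rounding contributes at most $252\lambda H^22^{-k_*}\le\lambda H/8$. If $\nu_x$ is also regular, then $|\Gamma(V^*)|\le\tau_x/4$. Thus $|\Gamma(W^u)|\le\tau_x/2$ for all $u\in\mathcal U$. The failure probabilities, summed over $t$, $x$ and all patterns, total at most $e^{-\ell/2}$.

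**Step 3: Restore the row.** Fix an admissible $u$, and let $\mathbf 1_x$ be the coordinate vector of $x$. The continuous map
$$z\mapsto\Gamma(W^{u+z\mathbf 1_x})/\tau_x$$
sends $[-1/2,1/2]$ into itself, so it has a fixed point $z$. For $W=W^{u+z\mathbf 1_x}$, we have $P_x[W]+z\tau_x=\nu_x[W]$. The corresponding vector therefore solves (5) with the empirical row and excess $u$. Uniqueness gives $W=V_Q$, which proves (10). □

## D PROOF OF THE HANDOVER THEOREM

Part (i) holds on the events of Lemmas 4 and 5. Its first bound is Lemma 3. For the second, (5) and (10) give
$$|Q_t(x)-P_x[V_t]|\le(U+3/2)\tau_x^t\le5\ell\lambda w_x.$$

For part (ii), fix $t<D-1$. Condition on the history before call $t$ and on its pilot table. This fixes $\mathcal K_t$, its rows, $B_t$, and $\tau=\tau^t$. Assume that $\tau$ is accurate, and put $\beta=t/D$.

### D.1 THE COST OF SUPPORTING A VALUE

We first smooth the cost. Let
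$$\eta=\frac1{4D\ell},\qquad \psi(z)=\eta\log\big(1+e^{z/\eta-\ell}\big).$$
Then $\psi>0$, $0\le\psi'\le\min\{1,\psi/\eta\}$, and $(z-\eta\ell)_+\le\psi(z)\le z_++\eta e^{-\ell}$. Define $\widetilde c_{\mathcal I}$ by replacing $(u_x-j)_+$ with $\psi(u_x-j)$ in (2). For every real vector $u$,
$$c_{\mathcal I}\big((u-\eta\ell)_+\big)\le\widetilde c_{\mathcal I}(u)\le c_{\mathcal I}(u)+\frac1{4\kappa}. \tag{11}$$

Fix a set $\mathcal J\subseteq\mathcal K_t^c$, a state $s$, and a number $v$. Put $\mathcal I=(\mathcal K_t\cup\mathcal J)^c$, and condition also on the rows of $\nu^t$ in $\mathcal J$. Let $\mathcal C$ be the compact set of vectors $Q$ satisfying
$$\begin{aligned}
&\|Q-Q^*\|_\infty\le1,\qquad V_Q(s)\ge v,\\
&Q_x\le\nu_x^t[V_Q]+(\beta+U)\tau_x &&(x\notin\mathcal I),\\
&Q_x\le P_x[V_Q]+(\beta+U-1)\tau_x &&(x\in\mathcal I).
\end{aligned} \tag{12}$$
This set is used only in the analysis. It does not depend on the samples in $\mathcal I$.

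For empirical rows $d=(d_x)_{x\in\mathcal I}$, define
$$z_x(Q,d)=\frac{Q_x-d_x[V_Q]}{\tau_x}-\beta,\qquad
\Psi(d)=\min\Big\{D,\ \min_{Q\in\mathcal C}\widetilde c_{\mathcal I}\big(z(Q,d)\big)\Big\}.$$
The minimum over an empty set is $+\infty$.

**Lemma 6 (Concentration of the supporting cost).** *If $d$ consists of fresh rows, then for $0<y\le2D$,*
$$\mathbb P\Big(\Psi<\mathbb E\Psi-\frac y{5\kappa}\Big)\le e^{-\ell y^2},\qquad
\mathbb P\Big(\Psi>\mathbb E\Psi+\frac1{5\kappa}\Big)\le e^{-\ell}.$$

*Proof.* We may assume that $\mathcal I$ and $\mathcal C$ are nonempty, since otherwise $\Psi$ is constant. Let $\Psi_{xi}$ be the value after sample $i$ of row $x$ is replaced by an independent copy. With $\mathbb E'$ averaging over that copy, put
$$\mathcal V=\sum_{x,i}\mathbb E'(\Psi_{xi}-\Psi)_+^2.$$

**Step 1: One replacement.** If $\Psi=D$, no replacement increases it. Otherwise fix a minimizer $Q$, and write $z=z(Q,d)$ and $Y=R+\gamma V_Q(S')$. The replacement changes only $z_x$, by
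$$\Delta=\frac{Y_i-Y_i'}{N\tau_x},\qquad |\Delta|\le\frac2{N\lambda}\le\eta.$$
The derivative bounds on $\psi$ give $\psi(q+\Delta)\le e\psi(q)$, and hence
$$\psi(q+\Delta)^2-\psi(q)^2\le4|\Delta|\psi(q).$$
Apply $\sqrt{A^2+h}\le A+h/(2A)$ to each term of $\widetilde c_{\mathcal I}$. Since $Q$ remains in $\mathcal C$,
$$\Psi_{xi}-\Psi\le2|\Delta|g_x,\qquad
g_x=\sum_{j=0}^{\ell}\frac{\psi(z_x-j)}{\|\psi(z-j)\|_2},\qquad \|g\|_2\le\ell+1. \tag{13}$$
By (7), every increase is at most $1/(10\kappa\ell)$. On every outcome we also have
$$\mathcal V\le16(\ell+1)^2/(N\lambda^2)\le H.$$

**Step 2: A smaller bound on typical tables.** Let $G$ be the event that $\sum_i(Y_i^*-Q_x^*)^2\le2Nw_x$ in every row. The summands lie in $[0,H^2]$ and have mean at most $w_x$. The multiplicative Chernoff bound gives $\mathbb P(G^c)\le Xe^{-N/(3H)}$.

For every $Q\in\mathcal C$, we have $|Y-Y^*|\le1$. On $G$, therefore,
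$$\sum_i\mathbb E'(Y_i-Y_i')^2\le2\sum_i(Y_i^*-Q_x^*)^2+2N(w_x-H)+8N\le8Nw_x.$$
Combining this with (13) and (7) gives
$$\mathcal V\le\frac{128(\ell+1)^2}{N\lambda^2H}\le\frac1{2\kappa^2\ell^2}\qquad\text{on }G.$$

Now let $|\theta|\le20\kappa\ell D$. Since $0\le\Psi\le D$ and $\kappa\le H$, we have $e^{\theta\Psi}\le e^{80\ell^3H^3}\,\mathbb Ee^{\theta\Psi}$ on every outcome. Moreover $\mathbb P(G^c)\le Xe^{-\ell^9H^3/3}$. Using $\mathcal V\le H$ on $G^c$, we obtain
$$\mathbb E[\mathcal Ve^{\theta\Psi}]\le(\kappa\ell)^{-2}\,\mathbb Ee^{\theta\Psi}. \tag{14}$$

**Step 3: The entropy method.** Write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. For a function of independent variables, entropy is at most the sum of its expected conditional entropies in the individual variables (Boucheron et al., 2013, Theorem 4.10). By Jensen's inequality, each conditional entropy is at most the conditional covariance of $F$ and $\log F$. Expressing these covariances with independent copies gives
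$$\operatorname{Ent}(e^{\theta\Psi})\le\sum_{x,i}\mathbb E\Big[\theta(\Psi_{xi}-\Psi)\big(e^{\theta\Psi_{xi}}-e^{\theta\Psi}\big)\mathbf 1\{\Psi_{xi}>\Psi\}\Big].$$
Suppose $-20\kappa\ell D\le\theta\le10\kappa\ell$. By Step 1, each $h=\theta(\Psi_{xi}-\Psi)$ in this sum is at most one, so $h(e^h-1)\le3h^2$. Then (14) yields
$$\operatorname{Ent}(e^{\theta\Psi})\le3\theta^2(\kappa\ell)^{-2}\,\mathbb Ee^{\theta\Psi}.$$
The derivative of $\theta^{-1}\log\mathbb Ee^{\theta\Psi}$ equals $\operatorname{Ent}(e^{\theta\Psi})/(\theta^2\mathbb Ee^{\theta\Psi})$. Integrating from zero gives
$$\log\mathbb Ee^{\theta(\Psi-\mathbb E\Psi)}\le3\theta^2/(\kappa\ell)^2.$$
Apply Markov's inequality with $\theta=-10\kappa\ell y$ and with $\theta=10\kappa\ell$. The resulting exponents are $-(2\ell-300)y^2$ and $-(2\ell-300)$, which proves both bounds. □

### D.2 REPLACING THE TABLE

Put $\mu=\lambda H/(4D)$, and restrict $v$ to multiples of $\mu$ in $[0,2H]$. Let $d$ and $d'$ be the restrictions to $\mathcal I$ of the main tables at calls $t$ and $t+1$.

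For every triple $(\mathcal J,s,v)$ with $r=|\mathcal J|\le2D^2$, apply the lower-tail bound to $d$ with $y=\sqrt{r+1}$. The total failure probability is at most
$$X(2H/\mu+1)\sum_{r\ge0}X^re^{-\ell(r+1)}.$$
Outside this event, the bound holds in particular for $\mathcal J=\mathcal J_t$, for each state $s$, and for $v=\mu\lfloor V_t(s)/\mu\rfloor$.

These triples are determined before $d'$ is seen. Given the rows outside $\mathcal I$, each defines a fixed function $\Psi$, and $d'$ consists of fresh rows. Apply the upper-tail bound to $d'$ for each of these at most $X$ triples. Summed over all calls, the two kinds of failure have probability at most $e^{-\ell/2}$. Outside them,
$$\Psi(d')\le\Psi(d)+\frac{\sqrt{r+1}+1}{5\kappa},\qquad r=|\mathcal J_t|. \tag{15}$$

Work also on the events of Lemmas 4 and 5, and fix $s$. We check that $Q_t\in\mathcal C$. The first line of (12) follows from part (i) and the choice of $v$. The second follows from $u^t\le U$. For the third, Proposition 1 gives $u_x^t\le\ell=U-2$ on $\mathcal I$, and (10) applies.

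On $\mathcal I$ we have $z(Q_t,d)=u^t$. Equations (3) and (11) therefore give
$$\Psi(d)\le B_t-\sqrt{r/2}+\frac1{4\kappa}.$$
Substitute this into (15), and use $\sqrt{r+1}\le\sqrt r+1$ and $\kappa\ge1$:
$$\Psi(d')\le B_t-\Big(\frac1{\sqrt2}-\frac15\Big)\sqrt r+\frac{13}{20\kappa}<B_{t+1}\le D.$$
Hence some $Q\in\mathcal C$ satisfies $\widetilde c_{\mathcal I}(z(Q,d'))<B_{t+1}$.

### D.3 CONSTRUCTING AN ADMISSIBLE EXCESS

Note that $\mathcal I=\mathcal K_{t+1}^c$. Set $u'_x=U$ on $\mathcal K_{t+1}$, and
$$u'_x=\min\big\{U,\ (z_x(Q,d')-\eta\ell)_+\big\}\qquad(x\in\mathcal I).$$
By (11), $u'$ is admissible at call $t+1$. Let $Q'$ be its solution, and write $\tau'=\tau^{t+1}$. Both scales are accurate, so $(1-2/(H\ell^3))\tau_x\le\tau'_x\le2\tau_x$. Since $D\le2H\ell$, this implies
$$\Big(\beta+\frac1D+u'_x\Big)\tau'_x\ge\Big(\beta+\frac1{2D}+u'_x\Big)\tau_x. \tag{16}$$
We compare $Q$ and $Q'$ in two cases.

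*Case 1: $x\in\mathcal K_{t+1}$ or $u'_x<U$.* Use the empirical row. Recall that $\eta\ell=1/(4D)$. By (12) or the definition of $u'$, and by (16),
$$Q_x\le\nu_x^{t+1}[V_Q]+\Big(\beta+u'_x+\frac1{4D}\Big)\tau_x,\qquad
Q'_x\ge\nu_x^{t+1}[V_{Q'}]+\Big(\beta+u'_x+\frac1{2D}\Big)\tau_x.$$

*Case 2: $x\in\mathcal I$ and $u'_x=U$.* Use the true row. By (12), (16), and Lemma 5 applied to $u'$,
$$Q_x\le P_x[V_Q]+(\beta+U-1)\tau_x,\qquad
Q'_x\ge P_x[V_{Q'}]+\Big(\beta+U-1+\frac1{2D}\Big)\tau_x.$$

In each case the two inequalities use the same row, and their offsets differ by at least $\tau_x/(4D)\ge\mu$. Lemma 1, applied to the model formed from these rows, gives $Q'\ge Q+\mu$. Therefore
$$V_{Q'}(s)\ge v+\mu\ge V_t(s).$$
This proves part (ii). The exceptional events of Lemma 4, Lemma 5 and section D.2 have total probability at most $3e^{-\ell/2}$. □

## E PROOF OF THE RETURN GUARANTEE

The sample bound in Theorem 1 follows from the algorithm. The storage bound follows from (8) and $D\le2H\ell$.

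For the return, take $\phi=\phi^-_{5\ell\lambda}$ and $L_t=\phi(V_t)$. We always have $|L_t|\le3H$. Let $\mathcal H_t$ be the history through the search at time $t$, before the actions are drawn. With $R_t$ the actual reward, define
$$\delta_t=\mathbb E[R_t+\gamma L_t(s_{t+1})\mid\mathcal H_t]-L_t(s_t),\qquad
\delta'_t=L_{t+1}(s_{t+1})-L_t(s_{t+1}).$$
Both have absolute value at most $7H$. We show that both are nonnegative on the event of Theorem 2.

By part (i), $Q_t$ solves (1) in the true model with offsets of absolute value at most $5\ell\lambda w_x\le1$. The second inequality of (9) gives $P_x[L_t]\ge\phi(Q_t(x))$. Let $p$ be the planner's maximin strategy. For every opposing action $o$, convexity and monotonicity of $\phi$ give
$$\sum_ap(a)P_{(s_t,a,o)}[L_t]\ge\phi\Big(\sum_ap(a)Q_t(s_t,a,o)\Big)\ge L_t(s_t).$$
Thus $\delta_t\ge0$. The next search maximizes the value at $s_{t+1}$, so part (ii) gives $V_{t+1}(s_{t+1})\ge V_t(s_{t+1})$. Thus $\delta'_t\ge0$. Finally, part (i) and the definition of $\phi$ give $L_0(s_0)\ge V^*(s_0)-630\varepsilon/\ell$.

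The following telescoping identity holds without conditioning on this event:
$$\mathbb E\sum_{t<D}\gamma^tR_t=\mathbb E\Big[L_0(s_0)-\gamma^DL_{D-1}(s_D)+\sum_{t<D}\gamma^t\delta_t+\sum_{t<D-1}\gamma^{t+1}\delta'_t\Big].$$
The expression in brackets is always $O(H^2)$ in absolute value. Also $\gamma^D\le e^{-\ell}$, and later rewards are nonnegative. The expected return is therefore at least
$$V^*(s_0)-630\varepsilon/\ell-3He^{-\ell}-O(H^2e^{-\ell/2})\ge V^*(s_0)-\varepsilon.\qquad\square$$

## F PROOF OF THE LOWER BOUND

Take a complete binary tree of depth $h=\lfloor\log_2S\rfloor-1$, together with an absorbing state of reward zero. At internal nodes, the first action goes left and all others go right, with reward zero. Each leaf action gives reward one. It stays at the leaf with probability $\gamma$ and is absorbed otherwise. Each half of the tree has at least $SK/8$ leaf actions.

At the root of this MDP, the planner enters one of the two halves with probability at most $1/2$. Some leaf action in that half receives at most $8n/(SK)$ simulator calls in expectation during the first search. Form a second MDP by raising its staying probability by $\xi=128\varepsilon/H^2\le1/(2H)$.

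The value of that leaf rises by at least $\gamma\xi/(1-\gamma^2)^2\ge\xi H^2/8$. Since $h\le H$, we have $\gamma^h\ge1/4$. Entering the other half now loses at least $4\varepsilon$. An $\varepsilon$-optimal planner must therefore enter the modified half with probability at least $3/4$.

By Pinsker's inequality, the relative entropy between the two laws of the first search is at least $1/8$. Only calls to the modified action contribute, and each contributes at most
$$\frac{\xi^2}{(\gamma+\xi)(1-\gamma-\xi)}\le4H\xi^2.$$
The chain rule gives $32nH\xi^2/(SK)\ge1/8$. Hence $n\ge2^{-22}SKH^3/\varepsilon^2$. □

## G LIMITATIONS AND OPEN PROBLEMS

**Computation.** The handover shows that a good admissible excess exists. The planner finds one by global maximization, and we have no efficient method for this step.

**Coarse accuracy.** The term $XH^4$ comes from making successive scales agree and from the uniform bound of Lemma 5. We do not claim optimality for $\varepsilon>H^{-1/2}$. The lower bound uses self-loops, so we also do not claim optimality for state–depth graphs.

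**Storage and access.** We prove that $\widetilde O(H^2)$ rows suffice, but not that this many are necessary. A single search may use memory proportional to the discovered graph. The argument also resamples discovered states directly, and does not cover simulators that supply only complete trajectories.
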